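# Counting the leaves that local consistency lets through in a TCSP-like language of cardinal directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isli's algorithm for Spatial Constraint Satisfaction Problems (SCSPs) filters a search tree with path consistency and calls the Simplex algorithm at the surviving leaves. We determine how much a stronger local filter can save. Fix $m\ge3$ lines through the origin, and call a network on $n$ points a scenario if it prescribes, for every pair, one of the $2m$ open sectors. There are $n^{2n}e^{O(n)}$ consistent scenarios. We show that path consistency lets through $n^{2n}\,n^{(m-2)n/2}\,e^{O(n)}$ scenarios, and that strong $k$-consistency, for any $k=k(n)\le n$ tending to infinity, lets through
$$n^{2n}\,(n/k)^{(m-2)n/3}\,n^{o(n)}.$$
Filters of level $n^{o(1)}$ can therefore remove one third of the excess exponent, and no more. For path consistency, and for $k\le n^{1-\delta}$ with fixed $\delta>0$, these expressions are also the worst-case numbers of Simplex calls when every pair is constrained by a disjunction of sectors. For lines with algebraic slopes, there is an $\varepsilon>0$ such that almost all scenarios passing level $\varepsilon n$ are inconsistent.

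**Keywords:** Constraint Satisfaction, Spatial Reasoning, Cardinal Directions, Local Consistency, Lower Bounds

## 1 Introduction

> *A filter is measured by what it lets through.*

A system combining qualitative and quantitative spatial knowledge will try to do its symbolic computations first, and turn to numbers only when it must. The value of this policy depends on how much work the symbolic stage leaves undone.

Isli [12] applied the policy to SCSPs. The variables of an SCSP are points of the plane, and a constraint places one point in a union of cones rooted at another. The language contains Frank's projection-based and cone-shaped calculi [8]. Isli's algorithm branches on disjunctions, filters with path consistency, and solves a linear program at each surviving leaf. The natural way to improve it, while keeping it local at the internal nodes, is to replace path consistency by strong $k$-consistency.

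For the projection-based calculus, which has two boundary lines, path consistency already decides scenarios (Ligozat [15]). Calculi with more lines were studied by Renz and Mitra [18], and for these path consistency is known to be incomplete. Indeed, path-consistent scenarios correspond to the suballowable sequences of Asinowski [2], who gave an unrealisable one with three terms; see also Aichholzer et al. [1]. Such examples do not tell us how many inconsistent leaves survive.

The closest counting results concern path consistency with three lines. Up to relabelling, the scenarios are then the intervals of the weak order on permutations. There are $(n!)^{3/2}e^{O(n)}$ of these, by work of Brightwell [5], Cibulka and Kynčl [6], and Gunby and Pálvölgyi [9]; see also [4]. Elvey Price and Park [7] recently proved that the exponential factor has a limiting rate. We know of no earlier determination of the exponent for general $m$, or for growing levels of consistency with any $m\ge3$.

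We prove that the number of surviving scenarios is $n^{(c+o(1))n}$, with $c$ as follows.

| Test | $c$, for fixed $m\ge 3$ | Frank's eight cones ($m=4$) |
|---|---|---|
| path consistency | $2+\frac{m-2}{2}$ | $3$ |
| level $k$, with $k\to\infty$ and $k=n^{o(1)}$ | $2+\frac{m-2}{3}$ | $8/3$ |
| level $n^{\kappa}$, with $0<\kappa\le1$ | $2+\frac{(m-2)(1-\kappa)}{3}$ | $(8-2\kappa)/3$ |
| consistency | $2$ | $2$ |

The two middle rows are the main result. For constant $k$, we locate the exponent between $2+\frac{m-2}3$ and $2+\frac{m-2}3+O(1/k)$. The lower bounds hold for propagation of arbitrary $k$-ary relations over the real plane. The upper bounds hold even for the weaker filter that tests each $k$-variable subnetwork separately.

Each lemma and theorem below is stated at the end of the argument that proves it.

## 2 Constraint satisfaction problems over sectors

Fix $m\ge3$ distinct lines through the origin. After a linear change of coordinates, they are the kernels of
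$$f_i(x,y)=x+a_iy,\qquad 0=a_1<1=a_2<a_3<\dots<a_m .$$
We call the lines *algebraic* if this can be done with all $a_i$ algebraic. This covers any three lines, and any lines with algebraic slopes, including the four of Frank's cone-shaped calculus. The *sectors* are the $2m$ open cones into which the lines cut the plane. Each is a basic relation in the sense of [12].

We write $[n]=\{1,\dots,n\}$. Logarithms are natural. Implied constants may depend on the lines, but not on $n$ or $k$.

### 2.1 Scenarios and their orders

**Definition 1 (scenario).** A scenario on a set $V$ of $n$ variables prescribes, for all distinct $u,v\in V$, a sector for $p_u-p_v$, with opposite sectors for $(u,v)$ and $(v,u)$. It is *consistent* if some placement $p:V\to\mathbb R^2$ satisfies all the prescriptions.

Write $u<_iv$ if $f_i$ is negative on the sector prescribed for $p_u-p_v$. The sequence $f_1(x,y),\dots,f_m(x,y)$ is monotone. Hence the sign vectors of the sectors are exactly the $2m$ vectors in $\{+,-\}^m$ with at most one sign change.

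The composition of two sectors $\Gamma_1,\Gamma_2$ is their Minkowski sum. It is the whole plane if they are opposite, and otherwise the open cone between their outermost boundary rays. In both cases it is the intersection of those half-planes $\{\pm f_i>0\}$ that contain both $\Gamma_1$ and $\Gamma_2$. A third sector is thus contained in the composition if it has every sign on which $\Gamma_1$ and $\Gamma_2$ agree, and is disjoint from it otherwise. So path consistency leaves a scenario unchanged if every $<_i$ is transitive, and refutes it if not.

**Lemma 1.** *Path-consistent scenarios correspond bijectively to sequences $(<_1,\dots,<_m)$ of linear orders on $V$ along which each pair of variables changes order at most once.*

### 2.2 Strong $k$-consistency, numbers of scenarios

Let $3\le k\le n$. The *level-$k$ procedure* is the usual propagation for strong $k$-consistency. It keeps a relation $R_A\subseteq(\mathbb R^2)^A$ for each $A\subseteq V$ with $|A|\le k$. Initially $R_A$ is the solution set of the subnetwork on $A$. A step chooses $A\subseteq B$ with $|B|\le k$, and does one of the following:

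1. delete from $R_A$ all tuples with no extension in $R_B$;
2. delete from $R_B$ all tuples whose restriction is not in $R_A$.

A network *passes level $k$* if no finite sequence of steps, including the empty sequence, yields an empty relation.

We count scenarios on $V=[n]$:

- $N(n)$ is the number of consistent ones;
- $N_k(n)$ is the number that pass level $k$;
- $N_k^{\rm sub}(n)$ is the number whose subnetworks on at most $k$ variables are all consistent;
- $N_{\rm pc}(n)$ is the number of path-consistent ones.

Then $N\le N_k\le N_k^{\rm sub}\le N_{\rm pc}$.

Consistent scenarios are the regions of an arrangement of fewer than $mn^2$ hyperplanes in $\mathbb R^{2n}$. There are at most $\sum_{j\le 2n}\binom{mn^2}{j}\le(emn/2)^{2n}$ of these. Also, any two linear orders occur as $<_1$ and $<_2$ in a consistent scenario, so $N(n)\ge(n!)^2$. Therefore
$$N(n)=n^{2n}e^{O(n)}.\tag{1}$$

Finally, put
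$$\Lambda(n,k)=2n\log n+\frac{m-2}{3}\,n\log\frac nk .$$

## 3 The scenarios that survive local filtering

### 3.1 Breaking ties in a grid

Our lower bounds resolve the degeneracies of a grid independently of one another. A similar device is used in counting pseudoline arrangements [16, §6.2].

Let $X\subset\mathbb R$ have $M\le n$ elements. Its *grid* is the set of $M^2$ points
$$G=\{w\in\mathbb R^2: f_1(w),f_2(w)\in X\}.$$
Suppose that $|f_i(G)|\le M'$ for all $i$.

A *resolution* of $p:V\to G$ is a sequence of $m$ linear orders such that $f_i(p_u)<f_i(p_v)$ implies $u<_iv$. If $p_u\ne p_v$, the sequence $(f_i(p_u-p_v))_i$ is strictly monotone or a nonzero constant. It has at most one zero, and either choice of sign for that zero leaves at most one sign change. By Lemma 1, every resolution of an injective placement is a path-consistent scenario.

If the level sets of $v\mapsto f_i(p_v)$ have sizes $n_1,n_2,\dots$, then the number of choices for $<_i$ is
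$$\prod_j n_j!\ \ge\ n!/(M')^n\ \ge\ (n/(eM'))^n .$$
Conversely, suppose a given scenario resolves $p$. The values $f_1(p_v)$, read in the order $<_1$, form one of at most $\binom{n+M-1}{n}\le4^n$ nondecreasing sequences. The same holds for $f_2$, and the two sequences determine $p$. So a scenario resolves at most $16^n$ placements.

**Lemma 2.** *Let $M\le n$ and $|f_i(G)|\le M'$ for all $i$. The members of a set $\mathcal F$ of injective placements $V\to G$ have, in total, at least $|\mathcal F|\,(n/M')^{mn}e^{-O(n)}$ distinct resolutions. All are path-consistent scenarios.*

### 3.2 The profile of a scenario

Our upper bounds coarsen the orders. Let $1\le L\le n$. The *$L$-profile* of a path-consistent scenario sends each variable $v$ to the *cell* $z\in[L]^m$ given by
$$z_i=\lceil L\cdot{\rm rank}_i(v)/n\rceil,$$
where ${\rm rank}_i(v)\in[n]$ is the position of $v$ in $<_i$. At most $\lceil n/L\rceil\le 2n/L$ variables share a value of $z_i$. So each profile comes from at most $(2n/L)^{mn}$ scenarios.

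The *class* of a cell $z$ is the pair $(\sum_iz_i,\ \sum_i iz_i)$. There are at most $m^3L^2$ classes. Let $w\neq0$ be the difference of two cells in one class. If the nonzero entries of $w$ changed sign at most once, there would be a non-integer $\theta$ such that all nonzero numbers $(i-\theta)w_i$ have the same sign. But their sum is $0$. So there are at least two sign changes.

**Lemma 3.** *Each $L$-profile comes from at most $(2n/L)^{mn}$ scenarios, and there are at most $m^3L^2$ classes. For distinct cells $z,z'$ in one class, there are indices $i<j<h$ at which $z'-z$ has signs $(+,-,+)$ or $(-,+,-)$.*

### 3.3 The number of path-consistent scenarios

By Lemma 1, $N_{\rm pc}$ depends on the lines only through $m$. For the lower bound we may therefore take $a_i=i-1$, and $X=[M]$ with $M=\lceil\sqrt{2n}\rceil$. Then $M'=O(\sqrt n)$, and there are at least $n^n$ injective placements. Lemma 2 gives $N_{\rm pc}(n)\ge n^{n+mn/2}e^{-O(n)}$.

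For the upper bound we use Klazar's doubling argument [13]. Let $D_L$ be the set of cells occupied by the $L$-profile. By Lemmas 1 and 3, it has at most one cell in each class, so $|D_L|\le m^3L^2$. Halving coordinates and rounding up maps $D_{2L}$ onto $D_L$. Given $D_L$, there are thus at most $2^{2^mm^3L^2}$ possibilities for $D_{2L}$.

Let $L$ be the power of two with $\sqrt n\le L<2\sqrt n$. Multiplying over the smaller powers of two leaves $e^{O(n)}$ possibilities for $D_L$. Each gives at most $(m^3L^2)^n$ profiles. Hence
$$N_{\rm pc}(n)\le e^{O(n)}(m^3L^2)^n(2n/L)^{mn}=n^{n+mn/2}e^{O(n)}.$$
The two bounds agree. The case $m=3$ of the conclusion is the known one [5, 6, 9].

**Theorem 1.** *For any fixed $m\ge3$ lines, $N_{\rm pc}(n)=n^{2n}\,n^{(m-2)n/2}\,e^{O(n)}$.*

### 3.4 Short linear dependencies among triples

To go below the exponent of Theorem 1 we need small inconsistent subnetworks. They will come from a version of the hypergraph Moore bound, conjectured by Feige and proved up to logarithmic factors by Guruswami, Kothari and Manohar [10]. That bound gives dependencies modulo 2, whereas we need real ones. We adapt the coloured-walk proof of Hsieh, Kothari, Mohanty, Munhá Correia and Sudakov [11].

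Let $L,r\ge1$ and $t,\ell\ge2$ be integers such that
$$4rt\le L,\qquad t^2r^2\ge32\,\ell L\,(2L)^{2r/\ell}.\tag{2}$$
Let $Y_1,Y_2,Y_3$ be disjoint copies of $[L]$. Consider $2Lt$ triples in $Y_1\times Y_2\times Y_3$, any two of which agree in at most one coordinate. The incidence vector of a triple $\tau$ is $\chi_\tau=\mathbf 1_{\tau_1}+\mathbf 1_{\tau_2}+\mathbf 1_{\tau_3}\in\mathbb R^{3L}$.

Greedily form disjoint *buckets*, each consisting of $t$ triples with the same first coordinate. Fewer than $Lt$ triples are left over, so there are at least $L$ buckets. Put $Z=Y_2\cup Y_3$. A bucket covers $2t$ elements of $Z$, each by exactly one of its triples.

We define an edge-coloured graph on $Z^r\times Z^r$. An edge is specified by:

- a bucket, which is its colour;
- an ordered pair $(\tau,\tau')$ of distinct triples in the bucket;
- one position in each of the two $r$-tuples;
- a filling of the other $2r-2$ positions with elements of $Z$ not covered by the bucket.

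The edge joins the vertex with $(\tau_2,\tau_2')$ in the two chosen positions to the vertex with $(\tau_3,\tau_3')$ there. An endpoint and the colour determine all these data, so each vertex meets at most one edge of each colour.

By (2), the number of fillings is $(2L-2t)^{2r-2}\ge\frac12(2L)^{2r-2}$. The ratio of edges to vertices is therefore at least
$$L\cdot\frac{t^2}{2}\cdot r^2\cdot\frac1{8L^2}=\frac{t^2r^2}{16L}\ \ge\ \Delta:=2\ell(2L)^{2r/\ell}.$$
Repeatedly deleting vertices of degree below $\Delta$ leaves a nonempty subgraph of minimum degree at least $\Delta$. From a fixed vertex of it, the number of walks of length $\ell$ with distinct colours is at least
$$(\Delta-\ell)^\ell\ge\ell^\ell(2L)^{2r}>\ell!\,(2L)^{2r}.$$
More than $\ell!$ of these walks end at the same vertex. At most $\ell!$ of them can use the same set of colours. So two walks have the same ends and different colour sets.

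Put $\varphi(y)=\mathbf 1_y$ for $y\in Y_2$ and $\varphi(y)=-\mathbf 1_y$ for $y\in Y_3$. Give the vertex $(s,s')$ the potential $\sum_j\varphi(s_j)-\sum_j\varphi(s'_j)$. Across an edge the potential changes by $\pm(\chi_\tau-\chi_{\tau'})$, because $\tau_1=\tau_1'$. Equating the total changes along the two walks gives a linear relation among at most $4\ell$ incidence vectors. The relation is nontrivial, since a bucket used by only one walk contributes a triple with coefficient $\pm1$.

**Lemma 4.** *Assume (2). Among any $2Lt$ triples in $[L]^3$ that pairwise agree in at most one coordinate, there are at most $4\ell$ whose incidence vectors are linearly dependent over $\mathbb R$.*

### 3.5 An upper bound for level $k$

Let $\mathcal H$ be a family of maps from an $n$-element set $V$ to a finite set $Y$. It *shatters* $U\subseteq V$ if there are values $z_v\ne z'_v$, for $v\in U$, such that each of the $2^{|U|}$ ways of choosing between them is the restriction of a member of $\mathcal H$. Natarajan's lemma [17] states that if $\mathcal H$ shatters no set of more than $d$ elements, then $|\mathcal H|\le(n|Y|^2)^d$.

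Assume (2), $L\le n$ and $4\ell\le k$. Fix a class for every variable. Let $\mathcal H$ consist of the $L$-profiles that have these classes and come from scenarios counted by $N_k^{\rm sub}(n)$. We show that $\mathcal H$ shatters no set of size $2\binom m3Lt$.

Suppose that it does. By Lemma 3 and the pigeonhole principle, it shatters a set $U$ of size $2Lt$ on which the same indices $i<j<h$ serve for every variable. After exchanging $z_v$ and $z_v'$ where necessary, $z'_v-z_v$ has signs $(+,-,+)$ at these indices for all $v\in U$.

Since $a_i<a_j<a_h$, there are positive multiples $g_1,g_2,g_3$ of $f_i,-f_j,f_h$, respectively, such that
$$g_1+g_2+g_3=0.\tag{3}$$
Replace each cell $z$ by the triple $(z_i,\ L+1-z_j,\ z_h)$. Every $v\in U$ now has a *low* triple $\tau(v)$, and a *high* triple that is strictly larger in all three coordinates. Whenever the triple of $u$ in a scenario is smaller than that of $v$ in coordinate $c$, the scenario demands $g_c(p_u)<g_c(p_v)$.

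Suppose that the low triples of distinct $u,v\in U$ agree in two coordinates. Then they are comparable, say $\tau(u)\le\tau(v)$ coordinatewise. A scenario in which $u$ is low and $v$ is high demands $g_c(p_u)<g_c(p_v)$ for all $c$, contrary to (3).

So Lemma 4 applies to the low triples. It gives a nonempty $S\subseteq U$ with $|S|\le k$, and nonzero reals $w_v$, such that
$$\sum_{v\in S}w_v\chi_{\tau(v)}=0 .$$
By shattering, one of our scenarios makes $v\in S$ high when $w_v>0$ and low when $w_v<0$. Let $p$ solve its subnetwork on $S$.

We finish with a cancellation argument of the kind used in measurement theory [19]. Fix a coordinate $c$ and a value $y$ for which $S_{c,y}=\{v\in S:\tau(v)_c=y\}$ is nonempty. The weights on $S_{c,y}$ sum to zero. In the chosen scenario, the members of negative weight have coordinate $c$ equal to $y$, and those of positive weight have it larger than $y$. Hence
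$$\sum_{v\in S_{c,y}}w_v\,g_c(p_v)>0 .$$
Summing over $y$ and $c$ contradicts (3).

Natarajan's lemma and Lemma 3 now give
$$N_k^{\rm sub}(n)\le(m^3L^2)^n\,(nL^{2m})^{m^3Lt}\,(2n/L)^{mn}.\tag{4}$$

It remains to choose the parameters. Let $n$ be large, $k\ge20$ and $\lambda=\log n$. Put
$$\ell=\min\Big\{\Big\lfloor\frac k4\Big\rfloor,\Big\lfloor\frac n{\lambda^3}\Big\rfloor\Big\},\quad r=\Big\lceil\frac\ell\lambda\Big\rceil,\quad t=\Big\lceil\Big(\frac{240\,\lambda\,n^{1+2/\ell}}{\ell}\Big)^{1/3}\Big\rceil,\quad L=\Big\lfloor\frac n{t\lambda}\Big\rfloor .$$

The first condition in (2) follows from $4(\ell+\lambda)t^2\le n$, which we check in two cases.

- If $5\le\ell\le\lambda$, the left side is $O(\lambda^{5/3}n^{14/15})$.
- If $\ell>\lambda$, then $n^{2/\ell}<e^2$, and the left side is $O(\ell^{1/3}\lambda^{2/3}n^{2/3})=O(n\lambda^{-1/3})$.

For the second condition, $2L\le n$ gives $(2L)^{2r/\ell}\le e^2n^{2/\ell}$. As $32e^2<240$,
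$$32\,\ell L(2L)^{2r/\ell}\le\frac{240\,\ell\,n^{1+2/\ell}}{t\lambda}\le\frac{t^2\ell^2}{\lambda^2}\le t^2r^2 .$$

Since $Lt\le n/\lambda$, the middle factor in (4) is $e^{O(n)}$. Thus
$$N_k^{\rm sub}(n)\le n^{2n}(n/L)^{(m-2)n}e^{O(n)}.$$
Moreover $n/L\le2t\lambda$, $\ell\ge k/(2\lambda^3)$ and $\lambda/\ell\le5\lambda/k+1$. Hence
$$\log(n/L)\le\tfrac13\log(n/k)+O(\log\lambda+\lambda/k).$$
This proves the following bound for $k\ge20$. For $k<20$ it follows from $N_k^{\rm sub}(n)\le(n!)^m$.

**Theorem 2.** *For any fixed $m\ge3$ lines and all $3\le k\le n$,*
$$\log N_k^{\rm sub}(n)\le\Lambda(n,k)+O\Big(n\log\log n+\frac{n\log n}{k}\Big).$$

### 3.6 Placements whose resolutions all pass level $k$

For the matching lower bound, we use placements that have many ties in total but few within any small set of variables. Put
$$K=\lceil6k\log(en/k)\rceil\ \ge\ 6k .$$

Given a placement $p$, a *tie in direction $i$* is a pair $\{u,v\}$ of distinct variables with $f_i(p_u)=f_i(p_v)$. Its *form* is $\pm f_i(q_u-q_v)$, regarded as a linear form in $q\in(\mathbb R^2)^V$. Let $\rho(S)$ be the rank of the forms of all ties within $S$.

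**Definition 2 (sparse placement).** A placement is *sparse* if

- (S1) $\rho(S)<\frac32|S|-1$ whenever $2\le|S|\le K$, and
- (S2) $\rho(S)<\frac32(|S|-k)$ whenever $K/2<|S|\le K$.

By (S1) with $|S|=2$, sparse placements are injective. Fix a sparse $p$ and any resolution of it. We use a closure argument of the type familiar from lower bounds for random formulas (see, e.g., Atserias [3]), applied here to infinitesimal displacements of $p$.

*Independence of ties.* Call a set of ties *acyclic* if its ties in each single direction form a forest. We claim that an acyclic set on at most $K$ variables has independent forms.

Otherwise take a counterexample with the fewest ties, and let $S$ be the set of variables it touches. All coefficients of the dependence are nonzero, and the rank is one less than the number of ties. The terms in $q_v$ must cancel, so each $v\in S$ lies in at least two ties.

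Suppose that $v$ lies in exactly two. The $f_i$ are pairwise independent, so these ties $\{u,v\}$ and $\{v,w\}$ have the same direction. Their two terms add up to a nonzero multiple of the form of the tie $\{u,w\}$ in that direction. This tie is not in the set, by acyclicity. Substituting it for the other two gives a smaller dependent acyclic set, which is impossible.

Every $v\in S$ therefore lies in at least three ties. Then $\rho(S)\ge\frac32|S|-1$, contrary to (S1). The claim follows.

*Closure.* Let $|A|\le k$. Call $T\supseteq A$ a *core over $A$* if $|T|\le K$ and every $v\in T\setminus A$ has ties within $T$ in at least three different directions. Take a spanning forest of the ties within $T$ in each direction. The claim gives
$$\rho(T)\ge\tfrac32|T\setminus A|.\tag{5}$$
By (S2), every core has at most $K/2$ elements. So the union of two cores over $A$ is again a core over $A$. Since $A$ itself is one, there is a largest, which we denote by $\overline A$.

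By (5) and (S1), $\overline\emptyset=\emptyset$. If $A\subseteq B$ and $|B|\le k$, then $\overline A\cup B$ has at most $K/2+k\le K$ elements and is a core over $B$. Hence $\overline A\subseteq\overline B$.

*Extension.* Call $q:T\to\mathbb R^2$ *admissible* if $f_i(q_u)<f_i(q_v)$ whenever $u,v\in T$ are tied in direction $i$ and $u<_iv$. We show by induction on $|T|$ that an admissible map on $\overline A$ extends admissibly to every $T$ with $\overline A\subseteq T\subseteq\overline B$.

If $T\ne\overline A$, then $T$ is not a core over $A$. So some $v\in T\setminus A$ has ties within $T$ in at most two directions. This $v$ is not in $\overline A$, and by induction we can extend the map to $T\setminus\{v\}$.

In each of these directions $i$, the variables tied to $v$ are tied to one another. Their values $f_i(q_u)$ therefore increase strictly along $<_i$, which leaves a nonempty open interval for $f_i(q_v)$. Any two of the $f_i$ are independent, so a suitable $q_v$ exists.

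*Propagation.* Let $Q_A$ be the set of restrictions to $A$ of admissible maps on $\overline A$. We have shown that restriction maps $Q_B$ onto $Q_A$ whenever $A\subseteq B$. Since $Q_\emptyset$ contains the empty map, every $Q_A$ is nonempty.

The level-$k$ procedure preserves the following invariant:

> for every $A$ and every $q\in Q_A$, we have $p|_A+\varepsilon q\in R_A$ for all sufficiently small $\varepsilon>0$.

It holds initially, because $p$ satisfies every comparison that is not a tie, and $q$ breaks the ties correctly. A step of the first kind preserves it because each $q\in Q_A$ has an extension in $Q_B$. A step of the second kind preserves it because each $q\in Q_B$ restricts to a member of $Q_A$. So no relation is empty after finitely many steps.

**Lemma 5.** *Every resolution of a sparse placement passes level $k$.*

### 3.7 A lower bound for level $k$

*Sparse placements are plentiful.* Suppose that $M=|X|$ satisfies
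$$M_0:=(64e^5m^3n^2K)^{1/3}\le M\le n.\tag{6}$$
Then $M^3\ge64e^5m^3M^2K$, so $M\ge emK$.

Place $2n$ variables independently and uniformly in the grid $G$. The coordinates $f_1(p_v),f_2(p_v)$ are independent and uniform in $X$. Any $b$ independent linear forms in them vanish simultaneously with probability at most $M^{-b}$, since the equations determine $b$ coordinates from the others.

Let $s\le K$, $0\le j\le s/2$ and $b=\lceil\frac32s-j\rceil\ge s$. For a fixed set $S$ of size $s$,
$$\Pr\big[\rho(S)\ge\tfrac32s-j\big]\le\binom{ms^2}{b}M^{-b}\le\Big(\frac{ems}{M}\Big)^{b}\le\Big(\frac{ems}{M}\Big)^{3s/2-j}.$$
There are at most $(2en/s)^s$ sets of size $s$. By (6), the expected number with $\rho(S)\ge\frac32s-j$ is at most
$$\Big(\frac{4e^5m^3n^2s}{M^3}\Big)^{s/2}\Big(\frac{M}{ems}\Big)^{j}\le4^{-s}\Big(\frac ns\Big)^{j}.$$

Taking $j=1$ and summing over $s\ge2$, the expected number of sets violating (S1) is at most $n/12$. Taking $j=3k/2$ and summing over $s>K/2\ge3k$, the expected number violating (S2) is at most
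$$\tfrac43\,2^{-K}(n/k)^{3k/2}\le\tfrac43\,e^{-4k}<\tfrac1{12}.$$
By Markov's inequality, with probability at least $1/2$, no set violates (S2) and at most $n$ sets violate (S1). Deleting one variable from each violating set then leaves a sparse placement of at least $n$ variables.

There are at most $4^n$ ways to choose $n$ of the $2n$ variables. By the union bound, a uniform placement of $n$ variables is sparse with probability at least $4^{-n}/2$. Lemmas 2 and 5 now show that, under (6),
$$N_k(n)\ge M^{2n}(n/M')^{mn}e^{-O(n)}.\tag{7}$$

*Grids with few lines.* We need all the sets $f_i(G)=(1-a_i)X+a_iX$ to be small. As is usual for sums of dilates (see, e.g., [14]), we take $X$ to be a generalised arithmetic progression.

Let $H_d$ be the rational span of the monomials of degree at most $d$ in $a_1,\dots,a_m$. Its dimension grows at most polynomially in $d$. So for each $\eta>0$ there is a $d$ with
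$$\dim H_{d+1}\le(1+\eta)\dim H_d .$$
For algebraic lines the dimensions are bounded, and we may take $\eta=0$. In the rest of this subsection, constants may depend on $\eta$.

Fix bases of $H_d$ and $H_{d+1}$. Let $X$ consist of the combinations of the first basis with coefficients in $[J]$, where $J$ is least such that $M=J^{\dim H_d}\ge M_0$. Then $M=O(M_0)$. In the second basis, the elements of $f_i(G)$ have coordinates of size $O(J)$ with a fixed common denominator. So we may take $M'=O(M^{1+\eta})$.

If $M\le n$, then (7) gives
$$N_k(n)\ge n^{2n}\,(n/K)^{(m-2)n/3}\,n^{-\eta mn}\,e^{-O(n)}.$$
If $M>n$, then $K=\Omega(n)$, and the same inequality follows from $N_k\ge N$ and (1).

Now use $K\le7k\log(en/k)$. For arbitrary lines, $\eta$ can be any positive constant. For algebraic lines take $\eta=0$; comparison with (1) then gives $N_k(n)\ge2^nN(n)$ once $n/k$ exceeds a suitable constant.

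**Theorem 3.** *Fix $m\ge3$ lines, and let $3\le k\le n$.*

*(a) Uniformly in $k$, $\ \log N_k(n)\ge\Lambda(n,k)-o(n\log n)$. Hence, by Theorem 2, if $k=k(n)\to\infty$, then both $N_k(n)$ and $N_k^{\rm sub}(n)$ are*
$$n^{2n}\,(n/k)^{(m-2)n/3}\,n^{o(n)}.$$

*(b) For algebraic lines,*
$$N_k(n)\ge n^{2n}\Big(\frac{n}{k\log(en/k)}\Big)^{(m-2)n/3}e^{-O(n)}.$$
*In particular, there is an $\varepsilon>0$ such that, for $k\le\varepsilon n$, at most a fraction $2^{-n}$ of the scenarios passing level $k$ are consistent.*

### 3.8 Worst-case behaviour of the search

Consider SCSPs in which every pair is constrained by a disjunction of sectors. The search of [12] branches on the disjuncts, filters at each node, and calls the Simplex algorithm at each surviving leaf until a solution is found. As the filter we allow either path consistency or the level-$k$ procedure, the latter run for any finite number of steps.

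Distinct leaves are distinct scenarios, so Theorems 1 and 2 bound the number of calls from above. We now construct instances that force many calls.

Given scenarios $\sigma,\sigma'$ on disjoint sets $V,V'$, let $\sigma\oplus\sigma'$ extend both by putting $u<_iv$ for all $u\in V$, $v\in V'$ and $i\in[m]$. By Lemma 1, this operation preserves path consistency.

It also preserves passing level $k$. Given a sequence of steps on $\sigma\oplus\sigma'$, run on $\sigma$ and $\sigma'$ the steps obtained by intersecting all sets with $V$ and $V'$, respectively. The following invariant holds initially, and is preserved by both kinds of step: if $q$ and $q'$ belong to the current relations of $\sigma$ on $A\cap V$ and of $\sigma'$ on $A\cap V'$, then $q$, together with $q'$ translated by $(x,0)$, belongs to $R_A$ for all sufficiently large $x$.

Fix $\delta>0$, let $k\le n^{1-\delta}$, and put $g=\lceil n/\log n\rceil$. For large $n$, Theorem 3(a) and (1) give $N_k(g)>N(g)$. So some inconsistent scenario $\sigma'$ on a set $V'$ of $g$ variables passes level $k$.

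Let $V$ consist of $n-g$ further variables. Impose $\sigma'$ on $V'$, the sector used in $\oplus$ between $V$ and $V'$, and the disjunction of all $2m$ sectors on each pair within $V$. This SCSP is inconsistent, so the search never stops early.

Propagation is monotone in the initial relations. The filter therefore removes neither an ancestor of a passing leaf nor a sector used by that leaf. So the search reaches every $\sigma\oplus\sigma'$ for which $\sigma$ passes level $k$. The number of these leaves is
$$N_k(n-g)\ge\exp\big(\Lambda(n,k)-o(n\log n)\big).$$

For path consistency, use instead a constant $g$ with $N_{\rm pc}(g)>N(g)$, which exists by Theorem 1 and (1). The same construction forces $N_{\rm pc}(n-g)$ calls.

**Theorem 4.** *Fix $m\ge3$ lines and $\delta>0$. On $n$-variable SCSPs in which every pair is constrained by a disjunction of sectors, the worst-case number of Simplex calls made by the search just described is:*

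- *$n^{(m/2+1)n}e^{O(n)}$ with path consistency as the filter;*
- *at least $n^{2n}(n/k)^{(m-2)n/3}n^{-o(n)}$ with the level-$k$ filter, for $3\le k\le n^{1-\delta}$. If also $k\to\infty$, this bound is tight up to a factor $n^{o(n)}$.*

## 4 Summary

For a fixed set of $m\ge3$ boundary lines, we have measured how far Isli's search can be improved by raising its level of local consistency. Path consistency lets through $n^{(m-2)n/2}$ times as many scenarios as are consistent, up to a factor $e^{O(n)}$. Levels $k\to\infty$ with $k=n^{o(1)}$ replace the denominator $2$ by $3$. Lowering the exponent further requires a level polynomial in $n$.

The lower bounds concern searches that reserve linear programming for the leaves. Suppose instead that the sectors chosen so far are tested by linear programming at every node. Each surviving choice then extends to a consistent scenario, and different choices at one depth are incompatible. At most $N(n)$ nodes survive at each depth, so $n^{2n}e^{O(n)}$ calls suffice. For Frank's eight cones, the three worst-case exponents are $3$, $8/3$ and $2$.

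For constant $k$, our bounds leave a gap of $O(1/k)$ in the exponent. We have not determined its exact value for each $k$.

## References

[1] O. Aichholzer, T. Hackl, S. Lutteropp, T. Mchedlidze, A. Pilz and B. Vogtenhuber, 'Monotone simultaneous embeddings of directed paths', arXiv:1310.6955.

[2] A. Asinowski, 'Suballowable sequences and geometric permutations', *Discrete Mathematics* 308 (2008).

[3] A. Atserias, 'On sufficient conditions for unsatisfiability of random formulas', *Journal of the ACM* 51 (2004).

[4] J. Boretsky, A. Cornejo, R. Hodges, P. Horn, N. Lesnevich and T. McAllister, 'Comparability in Bruhat orders', arXiv:2601.21158.

[5] G. Brightwell, 'Random $k$-dimensional orders: width and number of linear extensions', *Order* 9 (1992).

[6] J. Cibulka and J. Kynčl, 'Better upper bounds on the Füredi–Hajnal limits of permutations', SODA 2017; full version 2019.

[7] A. Elvey Price and M. Park, 'The limit shape of uniform random antichains in $[0,1]^d$', arXiv:2611.30371.

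[8] A. U. Frank, 'Qualitative spatial reasoning about distances and directions in geographic space', *Journal of Visual Languages and Computing* 3 (1992).

[9] B. Gunby and D. Pálvölgyi, 'Asymptotics of pattern avoidance in the Klazar set partition and permutation-tuple settings', *European Journal of Combinatorics* 82 (2019).

[10] V. Guruswami, P. K. Kothari and P. Manohar, 'Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random', STOC 2022.

[11] J.-T. Hsieh, P. K. Kothari, S. Mohanty, D. Munhá Correia and B. Sudakov, 'Small even covers, locally decodable codes and restricted subgraphs of edge-colored Kikuchi graphs', arXiv:2401.11590.

[12] A. Isli, 'A TCSP-like decidable constraint language generalising existing cardinal direction relations', ECAI Workshop on Spatial and Temporal Reasoning (2004); arXiv:cs/0409046.

[13] M. Klazar, 'The Füredi–Hajnal conjecture implies the Stanley–Wilf conjecture', FPSAC 2000.

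[14] S. Konyagin and I. Łaba, 'Distance sets of well-distributed planar sets for polygonal norms', *Israel Journal of Mathematics* 152 (2006).

[15] G. Ligozat, 'Reasoning about cardinal directions', *Journal of Visual Languages and Computing* 9 (1998).

[16] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.

[17] B. K. Natarajan, 'On learning sets and functions', *Machine Learning* 4 (1989). For the form used here, see S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, 2014, Lemma 29.4.

[18] J. Renz and D. Mitra, 'Qualitative direction calculi with arbitrary granularity', PRICAI 2004, 65–74.

[19] D. Scott, 'Measurement structures and linear inequalities', *Journal of Mathematical Psychology* 1 (1964).
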